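\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A short proof of boundary observability, controllability and stabilizability for a degenerate Timoshenko beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Timoshenko beam with constant densities whose shear and bending stiffnesses may vanish at one end, with degeneracy exponents $\mu_K,\mu_{EI}\in[0,2)$. Both components are observed or controlled at the other end. Leugering, Wang and Zhang obtained observability, exact controllability and exponential stabilization for this system under a smallness condition on the coupling. We give a shorter proof, based on one differential inequality for a sidewise energy, which does not need that condition. The same computation covers weak, strong and mixed degeneracy, and Dirichlet, Robin, Neumann and dissipative boundary conditions. Observability and controllability hold in every time greater than twice the time needed to cross the beam at the locally slower wave speed. The energy decays exponentially whenever both velocity feedback gains are positive and the displacement gains are nonnegative.
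\end{abstract}

\section{Introduction}

Sensors and actuators can often be attached to only one end of an elastic beam. It is then natural to ask whether its vibrations can still be detected and suppressed when damage has destroyed the stiffness at the other end. We study this question for the Timoshenko model. Let $u=(w,\psi)$ consist of the deflection and the angle, and let
\[
F=F[u]=(F_1,F_2):=\big(K(x)(w_x+\psi),\;EI(x)\psi_x\big)
\]
consist of the shear force and the bending moment. With constant densities $\rho,I_\rho>0$, the equations on $Q:=(0,T)\times(0,\ell)$ are
\begin{equation}\label{beam}
\begin{aligned}
&\rho w_{tt}=\partial_xF_1,\qquad I_\rho\psi_{tt}=\partial_xF_2-F_1,\\
&w(t,0)=0\ \text{ if }\mu_K<1,\qquad F_1(t,0^+)=0\ \text{ if }\mu_K\ge1,\\
&\psi(t,0)=0\ \text{ if }\mu_{EI}<1,\qquad F_2(t,0^+)=0\ \text{ if }\mu_{EI}\ge1.
\end{aligned}
\end{equation}
The exponents $\mu_K,\mu_{EI}\in[0,2)$ are defined in \eqref{hyp}, and $\mu$ is the larger of the two. A coefficient degenerates weakly if its exponent is less than $1$, and strongly otherwise. At $x=\ell$ we impose either
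\begin{equation}\label{D}
u(t,\ell)=f(t)
\end{equation}
or
\begin{equation}\label{R}
(F+\Gamma u+\Lambda u_t)(t,\ell)=f(t),\qquad
\Gamma=\operatorname{diag}(\gamma,\delta),\quad \Lambda=\operatorname{diag}(\alpha,\beta),
\end{equation}
where $\alpha,\beta,\gamma,\delta\ge0$. For $\Lambda=0$, \eqref{R} is a Robin condition, or a Neumann condition if also $\Gamma=0$.

The problem of \textbf{observability} is to bound the initial state of a solution with $f=0$ by measurements at $x=\ell$. The problem of \textbf{exact controllability} is to join two given states by a choice of $f\in L^2(0,T)^2$. The problem of \textbf{stabilizability} is to obtain exponential decay of the energy when $f=0$ and $\alpha,\beta>0$.

Boundary stabilization of the uniform beam goes back to Kim and Renardy \cite{KR}. Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} solved all three problems for a degenerate string by combining the multipliers $xu_x$ and $u$. Leugering, Wang and Zhang \cite{LWZ} carried that method over to \eqref{beam}. They absorb the coupling terms by assuming $\mu+2C_h<2$, where
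\[
C_h=\max\Big\{\ell\sqrt{\rho/I_\rho},\ \max\{1,\ell^2\}\sqrt{\|K\|_\infty/EI(\ell)}\Big\}.
\]
Their proof then branches. It uses compactness and uniqueness in the strongly degenerate Robin case, and a quotient space in the strongly degenerate Neumann case. Stabilization takes a second multiplier computation, an auxiliary elliptic system and an integral inequality for the energy.

We prove their observability theorem \cite[Theorem 4.2]{LWZ}, together with their controllability and stabilization theorems, without these steps and without the smallness condition. Observability and controllability are obtained for all
\begin{equation}\label{time}
T>T_*:=2\int_0^\ell s(x)\,dx,\qquad
s(x):=\max\bigg\{\sqrt{\frac{\rho}{K(x)}},\ \sqrt{\frac{I_\rho}{EI(x)}}\bigg\}.
\end{equation}
This range contains the times of \cite{LWZ}, once a misprinted sign there is corrected; see Remark \ref{comparison}.

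The idea is to integrate the energy density in time, with a weight supported in the region determined by the boundary data, and to differentiate in $x$. The resulting inequality is used twice. Multiplied by a high power of $x$, it bounds the energy away from $x=0$, whatever the size of the coupling. Multiplied by $x$, it shows that the energy cannot concentrate at $x=0$, where the coupling is negligible. The term at the degenerate end has a favourable sign and is simply dropped. One averaging identity in time then gives the Robin, Neumann and feedback cases together.

The tools have a history. Sidewise energy estimates are classical for non-degenerate strings \cite{Z,CZ}, and have been used for non-degenerate systems that include the Timoshenko beam \cite{VZGM,S}. The factor $x$, the use of equipartition with coefficient $\mu/2$, and the Hardy argument come from \cite{ACL}. Identity \eqref{identity} is the pointwise form of the first multiplier identity of \cite{LWZ}. Removing stationary states by a time average is a device of Haraux \cite{H}, and the passage to controllability is Lions' duality method \cite{L}. Our contribution is the way these are combined. No result of these papers is assumed.

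Section \ref{prelim} fixes the setting. Section \ref{ineq} proves the direct and inverse inequalities. Sections \ref{obs}, \ref{contr} and \ref{stab} deduce observability, controllability and exponential decay.

\section{Assumptions and preliminaries}\label{prelim}

\subsection{The coefficients and the weighted spaces}

Throughout, each $a\in\{K,EI\}$ satisfies
\begin{equation}\label{hyp}
a\in C([0,\ell])\cap C^1((0,\ell]),\qquad a>0\text{ on }(0,\ell],\qquad
\mu_a:=\sup_{0<x\le\ell}\frac{x|a'(x)|}{a(x)}<2.
\end{equation}
These conditions are part of hypothesis (H) of \cite{LWZ}. All functions are real valued. The letter $C$ denotes positive constants that may depend on the coefficients, $\ell$, $\Gamma$, $\Lambda$ and $T$, but not on the solution.

Put $\sigma:=1-\mu/2>0$. Since $x^{-\mu_a}a(x)$ is nonincreasing,
\begin{equation}\label{lower}
a(x)\ge a(\ell)(x/\ell)^{\mu_a}\ge a(\ell)(x/\ell)^{\mu},\qquad
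s(x)\le s(\ell)(x/\ell)^{\sigma-1}.
\end{equation}
In particular $T_*<\infty$. The kinetic, potential and total energy densities are
\[
k:=\rho w_t^2+I_\rho\psi_t^2,\qquad p:=\frac{F_1^2}{K}+\frac{F_2^2}{EI},\qquad e:=k+p.
\]
Let $H:=L^2(0,\ell)^2$, with $\|u\|_H^2=\int_0^\ell(\rho w^2+I_\rho\psi^2)\,dx$.

\begin{proposition}
If $u$ is locally absolutely continuous on $(0,\ell]$, then
\begin{equation}\label{hardy}
\|u\|_H^2\le C\Big(|u(\ell)|^2+\int_0^\ell x^{2\sigma}p\,dx\Big).
\end{equation}
\end{proposition}

\begin{proof}
For a scalar function $g$ we have $(xg^2)'=g^2+2xgg'\ge\frac12g^2-2x^2(g')^2$. Integrating over $(r,\ell)$ and letting $r\to0$ gives
\[
\int_0^\ell g^2\,dx\le2\ell g(\ell)^2+4\int_0^\ell x^2(g')^2\,dx.
\]
Apply this first to $\psi$ and then to $w$, writing $w_x=(w_x+\psi)-\psi$. Finally, $x^2\le Cx^{2\sigma}a(x)$ by \eqref{lower}.
\end{proof}

Let $V$ be the space of locally absolutely continuous pairs $u$ on $(0,\ell]$ with $\int_0^\ell p\,dx<\infty$, such that $w(0)=0$ if $\mu_K<1$ and $\psi(0)=0$ if $\mu_{EI}<1$. These traces exist because $1/a$ is integrable when $\mu_a<1$. In case \eqref{D} we also require $u(\ell)=0$, and we set $\Gamma=\Lambda=0$. Define
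\[
b(u,\phi):=\int_0^\ell\Big(\frac{F_1[u]F_1[\phi]}{K}+\frac{F_2[u]F_2[\phi]}{EI}\Big)dx+\Gamma u(\ell)\cdot\phi(\ell).
\]
By \eqref{hardy}, $V$ is a Hilbert space for the product
\[
(u,\phi)_V:=b(u,\phi)+u(\ell)\cdot\phi(\ell),
\]
and it is continuously and densely embedded in $H$. By the trace inequality on $(\ell/2,\ell)$, the expression $b(u,u)+\|u\|_H^2$ is the square of an equivalent norm. With $H$ as pivot space, the energy space and the shifted energy space are
\[
X:=V\times H,\qquad X_{-1}:=H\times V'.
\]

\subsection{Well-posedness}

Except in Section \ref{contr}, we take $f=0$. Let $D(A)$ consist of those $(y,v)\in V\times V$ for which some $g\in H$ satisfies
\begin{equation}\label{weak}
(g,\phi)_H+b(y,\phi)+\Lambda v(\ell)\cdot\phi(\ell)=0\qquad\text{for all }\phi\in V,
\end{equation}
and put $A(y,v):=(v,g)$. In the equivalent norm above, $A-\frac12$ is dissipative, and $1-A$ is onto by the Lax--Milgram lemma. By the Lumer--Phillips theorem, $A$ generates a strongly continuous semigroup on $X$.

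We write its orbits as $U=(u,u_t)$ and call $u$ \emph{classical} if $U(0)\in D(A)$. In that case $u\in C^1([0,T];V)\cap C^2([0,T];H)$. Smooth test functions in \eqref{weak} show that $F\in C([0,T];H^1(0,\ell)^2)$ and that the equations and boundary conditions hold. Since $F_t=F[u_t]$, both $u_t$ and $F$ are continuous and of class $H^1$ on every rectangle $[0,T]\times[r,\ell]$ with $r>0$. This justifies the differentiations in Section \ref{ineq}. The test function $\phi=u_t$ shows that the energy
\[
E(t):=\frac12\int_0^\ell e(t,x)\,dx+\frac12\,\Gamma u(t,\ell)\cdot u(t,\ell)
\]
satisfies
\begin{equation}\label{dissip}
E'(t)=-\alpha w_t(t,\ell)^2-\beta\psi_t(t,\ell)^2.
\end{equation}
Note that $\|U(t)\|_X^2=2E(t)+|u(t,\ell)|^2$.

If $\Lambda=0$, time is reversible and the semigroup is a group. Moreover $A(y,v)=(v,-Ly)$, where $L:V\to V'$ is the operator of the form $b$. Since $1+L$ is an isomorphism, $1-A$ extends to an isomorphism from $X$ onto $X_{-1}$. Conjugation by it extends the group to $X_{-1}$.

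\section{The sidewise energy}\label{ineq}

\subsection{A pointwise identity}

\begin{proposition}
For a classical solution, put $m:=2\rho w_tF_1/K+2I_\rho\psi_tF_2/EI$. Then, almost everywhere in $Q$,
\begin{equation}\label{pointwise}
|m|\le se,\qquad x\,|e_x-m_t|\le\mu p+Cx^\sigma e.
\end{equation}
\end{proposition}

\begin{proof}
The first bound follows from $2|\xi\eta|\le\xi^2+\eta^2$. For the second, we solve the equations for the $x$-derivatives:
\[
\partial_xF_1=\rho w_{tt},\quad \partial_xF_2=I_\rho\psi_{tt}+F_1,\quad
\partial_xw_t=\frac{\partial_tF_1}{K}-\psi_t,\quad \partial_x\psi_t=\frac{\partial_tF_2}{EI}.
\]
Substituting these in $e_x$ gives
\begin{equation}\label{identity}
e_x-m_t=-\frac{K'}{K}\,\frac{F_1^2}{K}-\frac{(EI)'}{EI}\,\frac{F_2^2}{EI}+\frac{2F_1F_2}{EI}-2\rho w_t\psi_t.
\end{equation}
The first two terms on the right are together at most $\mu p/x$ in modulus. The other two are at most $\sqrt{K/EI}\,p+\sqrt{\rho/I_\rho}\,k\le Cx^{\sigma-1}e$ in modulus, by \eqref{lower}.
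\end{proof}

\subsection{The direct and inverse inequalities}

\begin{proposition}\label{main}
Let $u$ be a classical solution with either boundary condition, and let
\[
Y:=\int_0^T\big(|u|^2+|u_t|^2+|F|^2\big)(t,\ell)\,dt.
\]
Then $Y\le C\|U(0)\|_X^2$ for every $T>0$. If $T>T_*$, then also $\|U(0)\|_X^2\le CY$.
\end{proposition}

\begin{proof}
Write $E_0=E(0)$. By \eqref{dissip}, $\int_0^\ell e\,dx\le2E_0$ at all times. Integrating $\partial_x\big((x-\frac\ell2)e\big)$ over $(0,T)\times(\frac\ell2,\ell)$ and using \eqref{pointwise}, we get
\[
\frac\ell2\int_0^Te(t,\ell)\,dt\le C\iint_Qe+\Big[\int_{\ell/2}^\ell\big(x-\tfrac\ell2\big)m\,dx\Big]_0^T\le CE_0.
\]
Since $|u(t,\ell)|\le\|U(t)\|_X\le C\|U(0)\|_X$, this proves the first inequality.

Now let $T>T_*$ and define
\[
\chi(t,x):=\Big(\min\{t,T-t\}-\int_x^\ell s(\xi)\,d\xi\Big)_+,\qquad \chi_0(t):=\chi(t,0).
\]
The weight $\chi$ vanishes at $t=0$ and $t=T$. Almost everywhere on $\{\chi>0\}$ we have $\chi_x=s$ and $|\chi_t|=1$. The assumption $T>T_*$ means that $\chi_0\not\equiv0$, and \eqref{lower} gives $0\le\chi-\chi_0\le Cx^\sigma$. Set
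\[
G(x):=\int_0^T\chi^2e\,dt,\qquad P(x):=\int_0^T\chi^2p\,dt,\qquad J:=\iint_Qx^\sigma\chi e.
\]
The function $G$ is locally absolutely continuous on $(0,\ell]$, and $G(\ell)\le CY$. An integration by parts in $t$ gives
\[
G'=\int_0^T2\chi\,(\chi_xe-\chi_tm)\,dt+\int_0^T\chi^2(e_x-m_t)\,dt.
\]
By \eqref{pointwise} the first integral is nonnegative, and therefore
\begin{equation}\label{key}
xG'\ge-\mu P-Cx^\sigma G.
\end{equation}

\emph{Step 1: $E_0\le C(Y+J)$.}
By \eqref{key}, $G-\mu P\le(xG)'+Cx^\sigma G$. Integrate over $(r,\ell)$, discard the term $-rG(r)\le0$, and let $r\to0$. This yields $\iint_Q\chi^2(e-\mu p)\le C(Y+J)$. Since $|e-\mu p|\le e$ and $0\le\chi^2-\chi_0^2\le Cx^\sigma\chi$, it follows that
\begin{equation}\label{one}
\iint_Q\chi_0^2\,(e-\mu p)\le C(Y+J).
\end{equation}
Next, the test function $\phi=u$ in \eqref{weak} gives the equipartition identity
\[
\int_0^\ell(p-k)\,dx=(F\cdot u)(t,\ell)-\frac{d}{dt}(u_t,u)_H.
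\]
We multiply it by $\chi_0^2$ and integrate. By \eqref{hardy}, $\int_0^T\chi_0\|u\|_H^2\,dt\le C(Y+J)$, so
\begin{equation}\label{two}
\iint_Q\chi_0^2\,(p-k)\le CY+2\int_0^T\chi_0\|u_t\|_H\|u\|_H\,dt\le CY+C\sqrt{E_0(Y+J)}.
\end{equation}
As $\sigma e=(e-\mu p)+\frac\mu2(p-k)$, inequalities \eqref{one} and \eqref{two} bound $\iint_Q\chi_0^2e$ from above. For a lower bound, \eqref{dissip} gives $E(t)\ge E_0-CY$ on $[0,T]$. Hence
\[
2E_0\int_0^T\chi_0^2\,dt-CY\le\iint_Q\chi_0^2\,e\le C(Y+J)+C\sqrt{E_0(Y+J)}.
\]
Since $\chi_0\not\equiv0$, Young's inequality gives $E_0\le C(Y+J)$.

\emph{Step 2: absorption of $J$.}
Since $P\le G$, \eqref{key} implies $xG'\ge-NG$ for a constant $N>0$. Thus $x^NG$ is nondecreasing, and $G(x)\le Cx^{-N}Y$. Split $J$ at $x=r\in(0,\ell)$, and apply the Cauchy--Schwarz inequality to the part $x>r$:
\[
J\le Cr^\sigma E_0+C\sqrt{E_0}\,\Big(\int_r^\ell G\,dx\Big)^{1/2}\le Cr^\sigma E_0+Cr^{-N/2}\sqrt{E_0Y}.
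\]
Here $C$ does not depend on $r$. Insert this in Step 1 and fix $r$ so small that the term $Cr^\sigma E_0$ is absorbed. Young's inequality then gives $E_0\le CY$. Finally, $|u(0,\ell)|^2\le CY$ by the embedding $H^1(0,T)\subset C([0,T])$.
\end{proof}

\section{Observability}\label{obs}

Proposition \ref{main} involves all the boundary traces. We now show that one pair of them is enough.

\begin{theorem}\label{observability}
Assume \eqref{hyp} and $T>T_*$. Solutions of \eqref{beam} with $f=0$ satisfy the following estimates.
\begin{enumerate}
\item[\rm(i)] Under the Dirichlet condition \eqref{D}, for all $U(0)\in X$,
\[
C^{-1}\|U(0)\|_X^2\le\int_0^T|F(t,\ell)|^2\,dt\le C\|U(0)\|_X^2.
\]
\item[\rm(ii)] Under \eqref{R} with $\Lambda=0$ and any $\gamma,\delta\ge0$, for all $U(0)\in X_{-1}$,
\[
C^{-1}\|U(0)\|_{X_{-1}}^2\le\int_0^T|u(t,\ell)|^2\,dt\le C\|U(0)\|_{X_{-1}}^2.
\]
\item[\rm(iii)] Under \eqref{R} with any $\alpha,\beta,\gamma,\delta\ge0$, for all $U(0)\in X$,
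\[
C^{-1}E(0)\le\int_0^T|u_t(t,\ell)|^2\,dt\le C\|U(0)\|_X^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat classical solutions. The upper bounds then define the traces for general data, and all the estimates extend by density.

Proposition \ref{main} contains (i) and the upper bound in (iii). For the upper bound in (ii), write $u=z-z_t$, where $z$ is the solution with initial state $(1-A)^{-1}U(0)$, and apply the proposition to $z$.

For the two remaining lower bounds, fix $\tau>0$ with $T-\tau>T_*$. For $0\le h\le\tau$ put $W_h:=\int_0^hU(t)\,dt$. Then $AW_h=U(h)-U(0)$, and integration in $h$ gives
\begin{equation}\label{average}
\tau\,U(0)=W_\tau-\int_0^\tau AW_h\,dh.
\end{equation}
The classical solutions with initial states $W_h$ and $AW_h$ are
\[
\int_t^{t+h}u(t')\,dt'\qquad\text{and}\qquad\int_t^{t+h}u_t(t')\,dt'.
\]
Their values at $x=\ell$ are bounded in $H^1(0,T-\tau)$ by $C\|u(\cdot,\ell)\|_{L^2(0,T)}$ and $C\|u_t(\cdot,\ell)\|_{L^2(0,T)}$, respectively. By \eqref{R}, their forces at $x=\ell$ obey the same bounds in $L^2(0,T-\tau)$. Proposition \ref{main} on $(0,T-\tau)$ thus gives, uniformly in $h$,
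\begin{equation}\label{Wh}
\|W_h\|_X\le C\|u(\cdot,\ell)\|_{L^2(0,T)},\qquad
\|AW_h\|_X\le C\|u_t(\cdot,\ell)\|_{L^2(0,T)}.
\end{equation}

If $\Lambda=0$, then $A$ is bounded from $X$ to $X_{-1}$. Taking the $X_{-1}$ norm in \eqref{average} and using the first bound in \eqref{Wh} proves (ii).

Likewise, (iii) follows by taking the energy seminorm in \eqref{average} and using the second bound in \eqref{Wh}, once we know that
\begin{equation}\label{static}
b(y,y)+\|v\|_H^2\le C\|A(y,v)\|_X^2\qquad\text{for }(y,v)\in D(A).
\end{equation}
The bound for $v$ is clear, because $v$ is the first component of $A(y,v)$. Define a nonnegative self-adjoint operator $S$ on $V$ by $(Sy,\phi)_V=b(y,\phi)$. By \eqref{weak}, $\|Sy\|_V\le C\|A(y,v)\|_X$. The operator $1-S$ represents the form $y(\ell)\cdot\phi(\ell)$, so it has rank at most two, and $S$ has finite spectrum. If $\lambda$ is the least positive eigenvalue of $S$, then $b(y,y)=(Sy,y)_V\le\lambda^{-1}\|Sy\|_V^2$. This proves \eqref{static}.
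\end{proof}

\begin{remark}\label{comparison}
Theorem \ref{observability} contains all cases of \cite[Theorem 4.2]{LWZ}. The Dirichlet case is (i), and the weakly degenerate Neumann case is (iii). The Robin case and the strongly degenerate Neumann case are (ii), which needs no orthogonality condition on the data.

The explicit time thresholds given by the inverse inequalities of \cite{LWZ} have the form $(4C_F+c)/(2-\mu-2C_h)$, where $c\ge0$ and their constant $C_F$ is at least $\ell s(\ell)$. Under their smallness condition, \eqref{lower} gives
\[
T_*\le\frac{4\ell s(\ell)}{2-\mu}\le\frac{4C_F+c}{2-\mu-2C_h}.
\]
In the strongly degenerate Robin case, $T_*$ replaces an unspecified large time.

The Dirichlet and Neumann thresholds in \cite[Theorem 4.2]{LWZ} are printed with numerators $4C_F-\mu C_{DL}$ and $4C_F-\mu C_{NL}$, where $C_{DL}$ and $C_{NL}$ come from Poincar\'e inequalities. We read both with a plus sign, as in \cite[Proposition 3.9]{LWZ}, from which they are derived. The minus sign cannot be intended. For $\ell=I_\rho=1$, $\rho=\varepsilon$, $K=\varepsilon\sqrt x$ and $EI=\sqrt x$ with $\varepsilon$ small, one has $C_F=1$, $C_h=\sqrt\varepsilon$ and $C_{DL}\ge\varepsilon^{-1/2}$. The printed Dirichlet threshold is then negative, which finite speed of propagation rules out.
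\end{remark}

\section{Controllability}\label{contr}

\subsection{Solutions by transposition}

Let $\Lambda=0$. The form
\[
\big[(u^0,u^1),(z^0,z^1)\big]:=\langle u^1,z^0\rangle-\langle z^1,u^0\rangle,
\]
in which $\langle\cdot,\cdot\rangle$ extends the product of $H$, identifies each of $X$ and $X_{-1}$ with the dual of the other. For a solution $Z=(z,z_t)$ with zero control, we choose the state space $\mathcal X$, its dual $\mathcal X'$ and the observation $\mathcal OZ$ as follows:
\[
\begin{array}{llll}
\text{for \eqref{D}:}&\mathcal X=X_{-1},&\mathcal X'=X,&\mathcal OZ=-F[z](\cdot,\ell);\\[2pt]
\text{for \eqref{R}:}&\mathcal X=X,&\mathcal X'=X_{-1},&\mathcal OZ=z(\cdot,\ell).
\end{array}
\]
Green's formula reads $\frac{d}{dt}[U,Z]=(F[u]\cdot z-F[z]\cdot u)(t,\ell)$. Accordingly, the solution with initial state $U^0\in\mathcal X$ and control $f\in L^2(0,T)^2$ is defined by
\begin{equation}\label{transp}
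[U(t),Z(t)]=[U^0,Z(0)]+\int_0^tf\cdot\mathcal OZ\,dt'\qquad\text{for all }Z(0)\in\mathcal X'.
\end{equation}
The map $Z(0)\mapsto Z(t)$ is an isomorphism of $\mathcal X'$. Hence, by the upper bounds in Theorem \ref{observability}, \eqref{transp} determines a unique $U(t)\in\mathcal X$.

\subsection{Exact controllability}

\begin{theorem}
Assume \eqref{hyp}, $\Lambda=0$ and $T>T_*$. System \eqref{beam} is exactly controllable in time $T$ by controls $f\in L^2(0,T)^2$. The state space is $H\times V'$ for the Dirichlet condition \eqref{D}, and $V\times H$ for the condition \eqref{R} with any $\gamma,\delta\ge0$.
\end{theorem}

\begin{proof}
Let $U^0,U^T\in\mathcal X$. By Theorem \ref{observability}(i) or (ii), $\|\mathcal OZ\|_{L^2(0,T)}$ is an equivalent Hilbert norm on $\mathcal X'$. The Riesz theorem therefore provides $f\in L^2(0,T)^2$, itself an observation, such that
\[
\int_0^Tf\cdot\mathcal OZ\,dt=[U^T,Z(T)]-[U^0,Z(0)]\qquad\text{for all }Z(0)\in\mathcal X'.
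\]
Comparison with \eqref{transp} gives $U(T)=U^T$.
\end{proof}

\section{Stabilizability}\label{stab}

Since Theorem \ref{observability}(iii) already allows damping, no further estimate is needed.

\begin{theorem}
Assume \eqref{hyp}, $\alpha,\beta>0$ and $\gamma,\delta\ge0$. There is $\kappa>0$ such that every solution of \eqref{beam}, \eqref{R} with $f=0$ and $U(0)\in X$ satisfies
\[
E(t)\le E(0)\exp(1-\kappa t),\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
Fix $T>T_*$. By Theorem \ref{observability}(iii) and \eqref{dissip}, there is $M\ge1$ such that $E(0)\le M\big(E(0)-E(T)\big)$ for classical solutions, and hence for all solutions by density. Thus $E(T)\le\exp(-1/M)E(0)$. We iterate this and use that $E$ is nonincreasing:
\[
E(t)\le\exp\big(-\lfloor t/T\rfloor/M\big)E(0)\le\exp\Big(1-\frac{t}{MT}\Big)E(0).
\]
So we may take $\kappa=1/(MT)$.
\end{proof}

\begin{remark}
No step argues by contradiction, so $\kappa$ can be traced through the estimates. For $\gamma,\delta>0$, the eigenvalue in the proof of \eqref{static} satisfies $\lambda^{-1}\le1+1/\min\{\gamma,\delta\}$. We make no numerical comparison with the rate in \cite{LWZ}, whose formula contains constants $\eta_{ij}$ that are left unspecified there.
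\end{remark}

\end{document}
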